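# The Sample Complexity of Power Law Graphical Models with Random Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—A power-law graph on $p$ vertices with exponent $\beta>2$ has bounded average degree, but its maximum degree $\Delta$ grows like a power of $p$. In this paper, we determine how many samples are needed to recover such a graph from a discrete pairwise model with random potentials. The edge potentials are assumed to be i.i.d., bounded, non-degenerate, and invariant in law under cyclic relabelling of the states. An example is the Ising spin glass in a non-zero field, at any fixed temperature. For uniformly random $(\alpha,\beta)$-graphs, the sample complexity is $\exp(\Theta(\sqrt{\Delta\log p}))$. The same holds for the Chung-Lu model when polynomially many vertices have degree of order $\Delta$, and otherwise up to a factor $\sqrt{\log p}$ in the exponent. The upper bound holds on every graph with $\Delta\ge\log p$, where earlier guarantees were exponential in $\Delta$. It comes from a new lower bound on the Fisher information, and is attained by an estimator that is not computationally efficient.**

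## I. Introduction

Graphical model selection is the problem of recovering the Markov graph of a distribution on $p$ variables from $n$ independent samples. Its theory is well developed for graphs of bounded degree. Many networks, however, have degrees that follow a power law, and so contain hubs whose degree is polynomial in $p$. Tandon and Ravikumar [1] asked how difficult such models are to learn. They proved lower bounds of order $\log p$ for $(\alpha,\beta)$-graphs [2] with $\beta>3$ and for the Chung-Lu model [3] with $\beta>2$. The guarantees they derived for existing estimators were polynomial in $p$ and needed further conditions, and they left the gap open.

Positive results for graphs with hubs place restrictions on the couplings or on the hubs [4], [5], [6]. Without such restrictions, the best known sample complexity is exponential in the maximum degree $\Delta$ [7], [8], and this is unavoidable in the worst case [9]. Exponential lower bounds are also known for ferromagnets on dense Erdős-Rényi graphs [10], where the Chung-Lu model is named as an open direction. Typical, rather than worst-case, potentials were studied in [11], [12]. For Ising couplings $\pm b/\sqrt\Delta$ with random signs on an arbitrary graph, Chandrasekaran and Klivans [12] give an efficient estimator that uses $\exp(O(b^2+b\sqrt{\log p}))$ samples, up to polynomial factors. For couplings of constant strength, this is again $\exp(O(\Delta))$.

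The analyses in [7], [8], [11], [12] all need each variable to stay random when the others are given. A hub does not have this property, even when the signs are random. In an Ising model, a vote among its $\Omega(\Delta)$ leaves predicts its spin with error $\exp(-\Omega(\Delta))$. In this paper, we ask what a hub really costs when the potentials are random.

Our main contributions are two matching bounds.

- **Upper bound.** On *every* graph with $\Delta\ge\log p$, a pairwise model with independent, bounded, shift-invariant potentials can be learned from $\exp(O(\sqrt{\Delta\log p}))$ samples, provided no edge is weaker than an inverse polynomial. This removes the term $b^2$ from the exponent in [12], at the price of a polynomial factor in $p$ and of computational efficiency. The result extends to cliques of bounded size.
- **Lower bound.** Under a non-degeneracy condition, which excludes the zero-field Ising model, $\exp(\Omega(\sqrt{\Delta\log p}))$ samples are necessary for random $(\alpha,\beta)$-graphs with any $\beta>2$. This holds however weak the fixed potentials are. We prove a corresponding bound for the Chung-Lu model.

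For $(\alpha,\beta)$-graphs with such potentials, the logarithm of the sample complexity is therefore of order $p^{1/(2\beta)}\sqrt{\log p}$. In particular, no estimator succeeds with polynomially many samples.

## II. Preliminaries

Let $G=(V,E)$ be a graph on $V=[p]$, and let each variable take values in $\mathbb Z_q$, where $q\ge2$ is fixed. Given a set $\mathcal C$ of cliques of size at most $r$ and real tables $\psi_c$, consider

$$P(x)\propto e^{f(x)},\qquad f(x)=\sum_{c\in\mathcal C}\psi_c(x_c).\tag{1}$$

An estimator $\phi$ maps $n$ i.i.d. samples $\mathbf X$ to a graph. Probabilities are taken over the samples, the potentials, and the graph when it is random. We write $n^*$ for the least $n$ at which some estimator has $\mathbb P(\phi(\mathbf X)=G)\ge1/2$. A *leaf* is a vertex of degree one, and "w.h.p." means with probability tending to 1 as $p\to\infty$.

### A. Random Power Law Graph Models

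The exponent $\beta>2$ is fixed throughout.

*1) Uniform Distribution:* An $(\alpha,\beta)$-graph has $y_i=\lfloor e^\alpha/i^\beta\rfloor$ vertices of degree $i$, for $1\le i\le\Delta=\lfloor e^{\alpha/\beta}\rfloor$. We consider values of $\alpha$ for which such simple graphs exist, and write $\mathcal G_{\mathcal U}(\alpha,\beta)$ for the uniform distribution on them. The quantities $p$, $y_1$ and $|E|$ are all of order $e^\alpha$, so $\Delta=\Theta(p^{1/\beta})$.

*2) Chung-Lu Model:* Fix $\overline w>0$ and $\epsilon_0>0$, and let $1\le i_0\le p^{1-\epsilon_0}$. Set

$$w_i=\frac{\beta-2}{\beta-1}\,\overline w\left(\frac{p}{i+i_0-1}\right)^{\frac1{\beta-1}},\qquad \rho=\sum_iw_i=\Theta(p).$$

In $\mathcal G_{CL}(p,\overline w,\beta,i_0)$, each pair $ij$ is an edge independently with probability $\min(1,w_iw_j/\rho)$. Here we write $\Delta=w_1=\Theta((p/i_0)^{1/(\beta-1)})$. About $i_0$ vertices have expected degree of order $\Delta$. The choice in [1] is $i_0=1$. For $\beta<3$, the customary requirement $\Delta^2\le\rho$ forces $i_0=\Omega(p^{(3-\beta)/2})$.

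### B. Random Potentials

We call the potentials in (1) *shift-invariant* if the tables with $|c|\ge2$ are independent, and $\psi_c(\cdot+z)$ has the same law as $\psi_c$ for every $z\in\mathbb Z_q^c$. The single-vertex tables may be any fixed functions. For an Ising model, this says that the couplings are independent and symmetric.

We assume that $\max\psi_c-\min\psi_c\le\theta_c\le\theta$ for all $c\in\mathcal C$, where $\theta\ge1$, and put

$$b^2=\max_{u\in V}\sum_{c\ni u}\theta_c^2.$$

On the two random graph models we use pairwise potentials. Every vertex has the same fixed table $h$. Every edge has an independent table $\psi$ drawn from a fixed law that is invariant under transposition. We assume:

- **(A1)** The law of $\psi$ is shift-invariant, and $\psi$ and $h$ have oscillation at most a constant $\theta$.
- **(A2)** The Fourier coefficients of $\psi$ satisfy $\mathbb P(\max_{j,j'\ne0}|\hat\psi(j,j')|\le t)=O(t)$.
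- **(A3)** The *leaf message* $m(a)=\log\sum_ye^{\psi(a,y)+h(y)}$ satisfies $\mathrm{Var}(m(a)-m(a'))>0$ for all $a\ne a'$.

All three hold if the entries of $\psi$ are i.i.d. uniform on an interval. They also hold for the spin glass on $\{\pm1\}$ with $\psi(x,y)=\pm Jxy$ and $h(x)=Hx$, for any $J,H\ne0$. The upper bounds use (A1) and (A2). The lower bounds use only (A3) and boundedness.

## III. Lower Bounds

In this section, we give lower bounds for both graph models. Complete proofs of all statements follow the references.

### A. Uniform Distribution

**Theorem 1.** *Let $\beta>2$ and $G\sim\mathcal G_{\mathcal U}(\alpha,\beta)$, with bounded i.i.d. edge potentials satisfying (A3). If $\log n=o(\sqrt{\Delta\log p})$, then every estimator satisfies*

$$\mathbb P(\phi(\mathbf X)\ne G)\to1\quad\text{as }p\to\infty.$$

*Proof Summary for Theorem 1:* Summing out the leaves of a hub gives it a random field of size $\sqrt\Delta$, independent of the rest of the model. Among polynomially many hubs, some receive a field of size $\sqrt{\Delta\log p}$, and these almost never change state. If two hubs always take the same value, the samples cannot show which leaves belong to which hub. The use of nearly equal variables to hide edges goes back to [9], [10].

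Call a vertex $u$ *$\Lambda$-frozen* if $P(X_u=a)\ge1-qe^{-\Lambda}$ for some $a$. In the next two statements the potentials are as in Theorem 1, and $N\ge q+1$, $\ell\to\infty$ and $\log N=o(\ell)$.

**Lemma 1.** *Suppose that $N$ given vertices of a graph are each adjacent to at least $\ell$ leaves. If $\Lambda=o(\sqrt{\ell\log N})$, then w.h.p. at least $q+1$ of them are $\Lambda$-frozen, uniformly over such graphs.*

**Proposition 1.** *Let $G$ be a random graph, and let $B,V_0$ be fixed disjoint vertex sets with $|B|=N$. Suppose that*

1. *w.h.p. every vertex of $B$ is adjacent to at least $\ell$ leaves in $V_0$;*
2. *exchanging two such leaves between two vertices of $B$ multiplies the probability of the graph by at least $1/2$.*

*If $\log n=o(\sqrt{\ell\log N})$, then $\mathbb P(\phi(\mathbf X)=G)\to0$ for every estimator.*

The leaves are supplied by a switching argument of the kind used in [13].

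**Lemma 2.** *For $\beta>2$ there is $c>0$ such that, w.h.p., every vertex of degree at least $\Delta/2$ in $G\sim\mathcal G_{\mathcal U}(\alpha,\beta)$ is adjacent to at least $c\Delta$ leaves.*

### B. Chung-Lu Model

**Theorem 2.** *Let $\beta>2$ and $G\sim\mathcal G_{CL}(p,\overline w,\beta,i_0)$, with bounded i.i.d. edge potentials satisfying (A3). If $\log n=o(\sqrt{\Delta\log(1+i_0)})$, then $\mathbb P(\phi(\mathbf X)\ne G)\to1$ for every estimator.*

*Proof Summary for Theorem 2:* We apply Proposition 1 to the $\lceil i_0\rceil+q$ heaviest vertices, with leaves taken from the lighter half of the graph.

**Fixed signs.** The square root is due to cancellation among the leaf messages. Without cancellation, the same graphs are much harder to learn. So shift-invariance cannot be dropped from the upper bounds of the next section.

**Proposition 2.** *Consider either graph model with the Ising potentials $\psi(x,y)=Jxy$ and $h(x)=Hx$, where $J,H>0$ are fixed. If $\log n=o(\Delta)$, then $\mathbb P(\phi(\mathbf X)\ne G)\to1$ for every estimator.*

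## IV. Estimator Guarantees

In this section, the graph is arbitrary unless stated otherwise. Let $\mathcal K$ be the set of $k\in\mathbb Z_q^p$ with at most $r$ non-zero coordinates, and let $M=|\mathcal K|\le(qp)^r$. With $\chi_k(x)=e^{2\pi \mathrm i\,k\cdot x/q}$, we can write $f=\sum_{k\in\mathcal K}f_k\chi_k$.

If $uv$ is not an edge, then $f_k=0$ whenever $u,v\in\operatorname{supp}k$. We call an edge $uv$ *$\gamma$-visible* if $|f_k|\ge\gamma$ for some such $k$.

### A. The Maximum Likelihood Estimator

The estimator maximizes the likelihood over real functions $\tilde f=\sum_{k\ne0}\tilde f_k\chi_k$ with $|\tilde f_k|\le\theta p^r$. It reports $uv$ as an edge if $|\tilde f_k|>\gamma/2$ for some $k$ with $u,v\in\operatorname{supp}k$.

**Theorem 3.** *Let $G$ be any graph on $p\ge2$ vertices, with shift-invariant potentials on cliques of size at most $r$, and let $0<\gamma\le1$. There is $C=C(q,r)$ such that, if*

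$$n\ge\gamma^{-4}\exp\left(C\big(b\sqrt{\log p}+\theta\log p\big)\right),$$

*then with probability at least $1-2/p$ the estimator reports every $\gamma$-visible edge and no non-edge.*

*Proof Summary for Theorem 3:* The likelihood controls the variance of $\tilde f-f$ under $P$. To pass from this variance to the coefficients, we need a lower bound on the smallest eigenvalue of the $M\times M$ matrix

$$\Gamma_{kk'}=E_P\big[\overline{\chi_k(X)}\,\chi_{k'}(X)\big].$$

This eigenvalue also bounds the Fisher information of the model from below. The following theorem is our main technical result.

**Theorem 4.** *Let $G$ be any graph, with shift-invariant potentials on cliques of size at most $r$. For every $K>0$,*

$$\mathbb P\left(\lambda_{\min}(\Gamma)\le\tfrac12e^{-K}\right)\le(5M^3)^{r+1}\exp\left(-\min\left\{\frac K{13\theta},\frac{K^2}{76\,rb^2}\right\}\right).$$

*In particular, $\lambda_{\min}(\Gamma)\ge\exp(-C(b\sqrt{\log p}+\theta\log p))$ with probability at least $1-1/p$, where $C=C(q,r)$.*

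*Proof Summary for Theorem 4:* The least eigenvector depends on all the potentials, and a union bound over its possible directions is far too costly. We work instead with spectral projections. Let $\Pi^-$ project onto the eigenvalues at most $e^{-K}/2$, and $\Pi^+$ onto those at least $1/2$.

Fix $k$, and average both projections over random shifts of only those tables that touch $\operatorname{supp}k$. A gauge symmetry, familiar from spin glasses [14], removes the off-diagonal entries in column $k$, except those indexed by larger supports. The averaged projections are nearly orthogonal by Lemma 3 below, while $\Pi^+_{kk}\ge1/(2M)$. Hence $\Pi^-_{kk}$ is small on average. Summing over $k$ bounds the expected rank of $\Pi^-$.

**Lemma 3.** *Let $z=(z_c)_{c\in I}$ be finitely many independent random variables, each with finitely many values. Let $\Gamma(z)$ be positive definite matrices such that $\Gamma(z')\preceq e^{2\theta_c}\Gamma(z)$ whenever $z,z'$ differ only in coordinate $c$. Suppose that $\theta_c\le\theta$, $\theta\ge1$ and $\sum_c\theta_c^2\le\sigma^2$. With $\Pi^\pm(z)$ as above, every unit vector $e$ satisfies*

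$$\big|\langle\mathbb E\Pi^-e,\ \mathbb E\Pi^+e\rangle\big|\le\exp\left(-\min\left\{\frac K{13\theta},\frac{K^2}{76\sigma^2}\right\}\right).$$

For $1\times1$ matrices, this is a bounded differences inequality. In general, the matrices need not commute, and the bound does not depend on their dimension. The proof combines a matrix form of Davies' weighted semigroup estimate [15] with the principle that a bounded analytic function which is small on a short interval ending at 1 is small at 0 [16]. Related polynomial methods give concentration bounds for quantum states [17].

**Power-law graphs.** Combining Theorems 1, 2 and 3 gives the sample complexity.

**Corollary 1.** *Let $\beta>2$, and assume (A1)–(A3). For $G\sim\mathcal G_{\mathcal U}(\alpha,\beta)$,*

$$\log n^*=\Theta\big(\sqrt{\Delta\log p}\big)=\Theta\big(p^{1/(2\beta)}\sqrt{\log p}\big).$$

*For $G\sim\mathcal G_{CL}(p,\overline w,\beta,i_0)$, there are constants $c,C>0$ such that, for large $p$,*

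$$c\sqrt{\Delta\log(1+i_0)}\le\log n^*\le C\sqrt{\Delta\log p}.$$

The Chung-Lu bounds match whenever $i_0=p^{\Omega(1)}$. This includes every such model with $2<\beta<3$ and $\Delta^2\le\rho$. For $i_0=1$, they give $\log n^*=p^{1/(2\beta-2)}$ up to a factor $O(\sqrt{\log p})$.

### B. The Node-wise Estimator

Evaluating the full likelihood by enumeration takes time exponential in $p$. However, the edges responsible for our lower bounds join a hub to a leaf, and these can be found by node-wise logistic regression [8], [18]. Theorem 4 replaces the usual requirement that the hub be unpredictable.

**Proposition 3.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge\log p$, and let the potentials be pairwise and shift-invariant. There are a constant $C=C(q,\theta)$ and an algorithm, running in time polynomial in $n$ and $p$, with the following guarantee. If $0<\gamma\le1$ and $n\ge\gamma^{-6}\exp(C\sqrt{\Delta\log p})$, then with probability at least $1-2/p$ it outputs a set $U$ containing every vertex of degree at most $\sqrt{\Delta\log p}$. Among the pairs that meet $U$, it reports every $\gamma$-visible edge and no non-edge.*

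## V. Conclusion

For pairwise potentials satisfying (A1)–(A3), we showed that random $(\alpha,\beta)$-graphs with $\beta>2$ have sample complexity $\exp(\Theta(\sqrt{\Delta\log p}))$. This lies far above the logarithmic counting bounds, and far below the $\exp(\Omega(\Delta))$ samples that a ferromagnet in a field needs on the same graphs. Three questions remain open. One is whether edges between two hubs can be recovered in time polynomial in $n$ at this sample size. Another is the factor $\sqrt{\log p}$ for the Chung-Lu model with $i_0=1$. The last is the true order for the zero-field spin glass, to which our upper bound applies but our lower bound does not.

# The Sample Complexity of Power Law Graphical Models with Random Potentials: Proofs

## I. Proofs

Besides elementary probability, we use three standard facts.

- **Moderate deviations** [19, Theorem 3.7.1]. Let $\xi$ be a sum of $\ell$ i.i.d. bounded centred vectors with invertible covariance $\Sigma$. If $L\to\infty$ and $L=o(\ell)$, then for every open set $O$ and every $v\in O$,
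$$\liminf L^{-1}\log\mathbb P\big(\xi/\sqrt{\ell L}\in O\big)\ge-\tfrac12v^\top\Sigma^{-1}v.$$
- **Löwner-Heinz inequality** [20]. If $0\preceq A\preceq A'$ and $0\le s\le1$, then $A^s\preceq A'^s$.
- **Two-constants theorem** [21]. Let $g$ be analytic in $\operatorname{Re}\zeta>0$, continuous on its closure, and bounded by 1. If $|g(\mathrm iy)|\le\delta$ for $|y|\le\epsilon$, then $|g(t)|\le\delta^{(2/\pi)\arctan(\epsilon/t)}$ for $t>0$.

**Proof of Lemma 1.** Choose $\ell$ leaves at each of the given vertices $u$. Let $\xi_u\in\mathbb R^q$ be the sum of their centred messages $m-\mathbb Em$. The vectors $\xi_u$ are i.i.d. Summing out the chosen leaves of $u$ gives

$$P(X_u=a)\propto\exp\big(\xi_u(a)+c_u(a)\big),$$

where $c_u$ depends only on the other tables, and is therefore independent of $\xi_u$. If $u$ is not $\Lambda$-frozen, then for some $a\ne a'$,

$$|\xi_u(a)-\xi_u(a')+c_u(a)-c_u(a')|\le\Lambda.\tag{2}$$

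By passing to subsequences, we may assume that $N$ is bounded or that $N\to\infty$.

If $N$ is bounded, then $\Lambda=o(\sqrt\ell)$. By (A3) and the central limit theorem, (2) has probability $o(1)$ uniformly in $c_u$. So all $N$ vertices are frozen w.h.p.

Now let $N\to\infty$, and let $\Sigma$ be the covariance of $m$. By (A3), the range of $\Sigma$ lies in none of the hyperplanes $\{v(a)=v(a')\}$. It therefore contains a vector $v$ with distinct coordinates. Scale it so that $v^\top\Sigma^{-1}v\le1$, where the inverse is taken on the range. Put $g=\min_{a\ne a'}|v(a)-v(a')|$ and $T=\sqrt{\ell\log N}$. Fix an integer $R$, and define

$$O_i=\left\{\xi:\ \Big\|\frac\xi T-\frac iRv\Big\|_\infty<\frac g{8R}\right\},\qquad i=1,\dots,R.$$

By moderate deviations on the range of $\Sigma$, we have $\pi_i:=\mathbb P(\xi_u\in O_i)\ge N^{-2/3}$ for large $p$. So w.h.p. each $O_i$ contains at least $\frac34N\pi_i$ of the vectors $\xi_u$.

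The values of $\xi(a)-\xi(a')$ on two different sets $O_i$ differ by at least $Tg/(2R)$, which exceeds $2\Lambda$ for large $p$. Given $c_u$, each pair $a,a'$ can thus satisfy (2) in at most one $O_i$. Let $N_i$ count the vertices $u$ that have $\xi_u\in O_i$ and are not frozen. Conditioning on $c_u$ separately for each $u$, we get

$$\mathbb E\sum_{i=1}^R\frac{N_i}{N\pi_i}\le q^2.$$

If at most $q$ vertices are frozen, then outside an event of probability $o(1)$ every term of this sum is at least $1/2$. By Markov's inequality, the probability that at most $q$ are frozen is at most $2q^2/R+o(1)$. Since $R$ is arbitrary, the lemma follows. □

**Proof of Proposition 1.** We generate the potentials before the graph. Draw an independent table for each pair of vertices, and one more for each vertex. An edge from a non-leaf to a leaf uses the table of the leaf, with the leaf as second argument. Every other edge uses the table of its pair. Given $G$, the edge tables have the required law.

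Condition on all these tables. Each graph $G$ now has a fixed distribution $P_G$, and its prior probability $\pi(G)$ is unchanged.

Choose $\Lambda=o(\sqrt{\ell\log N})$ with $\Lambda-\log n\to\infty$. Let $\mathcal G_0$ be the set of graphs that have the leaves required in condition 1, and in which at least $q+1$ vertices of $B$ are $\Lambda$-frozen. By Lemma 1, $\mathbb E\,\pi(\mathcal G_0)\to1$.

In any $G\in\mathcal G_0$, two vertices $u,u'\in B$ are frozen at the same value, so $P_G(X_u\ne X_{u'})\le2qe^{-\Lambda}$. Let $\mathcal S(G)$ consist of the graphs obtained by exchanging a leaf of $u$ in $V_0$ with a leaf of $u'$ in $V_0$. There are at least $\ell^2$ such graphs.

For $G'\in\mathcal S(G)$, the unnormalized weights of $P_G$ and $P_{G'}$ agree on $\{x_u=x_{u'}\}$, because the leaves keep their tables. Elsewhere they differ by a factor of at most $e^{2\theta}$. Hence the two laws agree conditionally on this event, and each gives its complement probability at most $2qe^{2\theta-\Lambda}$. The laws of $n$ samples are therefore within total variation distance $\tau=2qne^{2\theta-\Lambda}=o(1)$. By condition 2,

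$$\frac{\ell^2}2\,\pi(G)\big(P_G^n(\phi=G)-\tau\big)\le\sum_{G'\in\mathcal S(G)}\pi(G')P_{G'}^n(\phi=G).$$

Summed over $G\in\mathcal G_0$, the right side is at most $\sum_{G'}\pi(G')\sum_GP^n_{G'}(\phi=G)=1$. So the conditional probability of success is at most $1-\pi(\mathcal G_0)+\tau+2/\ell^2$. Averaging over the tables completes the proof. □

**Proof of Lemma 2.** Condition on the degree of every vertex, and fix $u$ with $d_u\ge\Delta/2$. Let $A_j$ be the number of graphs in which $u$ is adjacent to exactly $j$ leaves.

In such a graph, choose a non-leaf neighbour $s$ of $u$. Then choose a leaf $v$ whose neighbour $t$ is neither $s$ nor adjacent to $s$. In particular, $t\ne u$. There are at least $(d_u-j)(y_1-2\Delta^2)$ choices. Replacing $us,vt$ by $uv,st$ gives a simple graph with the same degrees, in which $u$ has $j+1$ leaves.

The original graph is determined by the new one together with $v$ and the oriented edge $st$. Thus

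$$A_{j+1}\,(j+1)\,2|E|\ge A_j\,(d_u-j)(y_1-2\Delta^2).$$

Since $\beta>2$, we have $\Delta^2=o(y_1)$ and $|E|=O(y_1)$. So for a small constant $c>0$, $A_{j+1}\ge2A_j$ for all $j\le2c\Delta$. The probability that $u$ has fewer than $c\Delta$ leaves is then $O(2^{-c\Delta})$. A union bound over $u$ finishes the proof. □

**Proof of Theorem 1.** Condition on the degree of every vertex. Let $V_0$ be the set of leaves, and $B$ the set of vertices of degree at least $\Delta/2$. Since $y_i\ge1$ for all $i\le\Delta$, we have $N\ge\Delta/2$, and so $\log N=\Theta(\log p)$. Lemma 2 gives condition 1 of Proposition 1 with $\ell=\lfloor c\Delta\rfloor$. Exchanging leaves preserves all degrees, which gives condition 2. □

**Proof of Theorem 2.** Let $B=\{1,\dots,\lceil i_0\rceil+q\}$ and $V_0=\{v:v>p/2\}$. The weights are $\Theta(\Delta)$ on $B$ and $\Theta(1)$ on $V_0$. For $v\in V_0$, the probabilities of the edges at $v$ are each $O(\Delta/p)=o(1)$, and their sum is $O(1)$.

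First expose the edges that avoid $B$. Each $v\in V_0$ is isolated in this graph with probability bounded away from zero, and any two of these events have covariance $O(1/p)$. By Chebyshev's inequality, w.h.p. $\Omega(p)$ vertices of $V_0$ are isolated.

Now expose the remaining edges. For a fixed $u\in B$, each isolated vertex independently becomes a leaf attached to $u$ with probability $\Omega(\Delta/p)$. Since $\Delta=p^{\Omega(1)}$, a Chernoff bound and a union bound give condition 1 with $\ell=\Theta(\Delta)$.

The odds of an edge $uv$ with $v\in V_0$ are $(1+o(1))w_uw_v/\rho$. Exchanging two leaves therefore multiplies the probability of the graph by $1+o(1)$, which gives condition 2. Since $\log N=\Theta(\log(1+i_0))$, Proposition 1 applies. □

**Proof of Proposition 2.** Take $B$, $V_0$ and $\ell=\Theta(\Delta)$ as in the last two proofs. By Griffiths' inequality, deleting all edges except $\ell$ leaf edges at $u\in B$ can only decrease $P(X_u=1)$. Hence

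$$\log\frac{P(X_u=1)}{P(X_u=-1)}\ge\ell\log\frac{\cosh(H+J)}{\cosh(H-J)}.$$

So w.h.p. every vertex of $B$ is $\Omega(\Delta)$-frozen. The proof of Proposition 1 applies with this fact in place of Lemma 1. □

**Proof of Lemma 3.** Consider vector-valued functions of $z$, with inner product $\mathbb E\langle F(z),F'(z)\rangle$. Let $\mathbb E_c$ average over $z_c$, and let $\mathcal N=\sum_{c}(1-\mathbb E_c)$. The operators $\mathbb E_c$ are commuting orthogonal projections. So $\mathcal N$ is self-adjoint, its eigenvalues are non-negative integers, and its kernel consists of the constant functions.

Put $F^\pm(z)=\Pi^\pm(z)e$, and define the polynomial

$$\Phi(t)=\langle F^-,t^{\mathcal N}F^+\rangle.$$

Then $|\Phi(t)|\le1$ for complex $|t|\le1$, and $\Phi(0)=\langle\mathbb E\Pi^-e,\mathbb E\Pi^+e\rangle$.

*Step 1: $\Phi$ is small on an interval ending at 1.* Let $s=1/(2\theta)\le1/2$, and let $T$ be the operator of multiplication by $\Gamma(z)^s$. Let $z'$ be $z$ with coordinate $c$ resampled, and put $A=\Gamma(z)^{-s}\Gamma(z')^s$. For any function $F$,

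$$\langle F,T^{-1}\mathbb E_cTF\rangle=\mathbb E\langle F(z),AF(z')\rangle.$$

The pair $(z,z')$ is exchangeable, and exchanging its members replaces $A$ by $A^{-1}$. Therefore

$$\operatorname{Re}\,\langle F,T^{-1}\mathbb E_cTF\rangle=\operatorname{Re}\,\mathbb E\Big\langle F(z),\frac{A+(A^{-1})^*}2F(z')\Big\rangle.\tag{3}$$

By the Löwner-Heinz inequality with exponent $2s$,

$$e^{-4s\theta_c}\Gamma(z)^{2s}\preceq\Gamma(z')^{2s}\preceq e^{4s\theta_c}\Gamma(z)^{2s}.$$

So the singular values of $A$ lie in $[e^{-\theta_c/\theta},e^{\theta_c/\theta}]$. If $A=UDW^*$ is a singular value decomposition, then $A+(A^{-1})^*=U(D+D^{-1})W^*$. Thus (3) is at most

$$\cosh(\theta_c/\theta)\|F\|^2\le(1+\theta_c^2/\theta^2)\|F\|^2.$$

Summing over $c$ gives

$$\operatorname{Re}\,\langle F,T^{-1}\mathcal NTF\rangle\ge-\frac{\sigma^2}{\theta^2}\|F\|^2.$$

By differentiating $\|e^{-\tau T^{-1}\mathcal NT}F\|^2$ in $\tau$, we conclude that $\|T^{-1}e^{-\tau\mathcal N}T\|\le e^{\tau\sigma^2/\theta^2}$ for $\tau\ge0$.

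The definitions of the projections give $\|TF^-\|\le(e^{-K}/2)^s$ and $\|T^{-1}F^+\|\le2^s$. Hence

$$|\Phi(e^{-\tau})|=\big|\langle TF^-,(T^{-1}e^{-\tau\mathcal N}T)\,T^{-1}F^+\rangle\big|\le\exp\Big(-\frac K{2\theta}+\frac{\tau\sigma^2}{\theta^2}\Big).$$

Let $\epsilon=\min\{1/2,\ K\theta/(12\sigma^2)\}$. For $0\le w\le\epsilon$, we have $(1-w)/(1+w)=e^{-\tau}$ with $0\le\tau\le3\epsilon$. Therefore

$$\Big|\Phi\Big(\frac{1-w}{1+w}\Big)\Big|\le e^{-K/(4\theta)},\qquad0\le w\le\epsilon.\tag{4}$$

*Step 2: $\Phi(0)$ is small.* For $\operatorname{Re}\zeta>0$, the number $\zeta^2+\epsilon^2$ avoids $(-\infty,0]$. So its principal square root $w(\zeta)$ is analytic and has positive real part. The function

$$g(\zeta)=\Phi\Big(\frac{1-w(\zeta)}{1+w(\zeta)}\Big)$$

is thus analytic and bounded by 1, and it extends continuously to the imaginary axis. For $|y|\le\epsilon$ we have $w(\mathrm iy)\in[0,\epsilon]$, so (4) bounds $|g(\mathrm iy)|$.

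At $t=\sqrt{1-\epsilon^2}$ we have $g(t)=\Phi(0)$ and $\arctan(\epsilon/t)=\arcsin\epsilon\ge\epsilon$. The two-constants theorem gives

$$|\Phi(0)|\le\exp\Big(-\frac{\epsilon K}{2\pi\theta}\Big)=\exp\Big(-\min\Big\{\frac K{4\pi\theta},\frac{K^2}{24\pi\sigma^2}\Big\}\Big).$$

Since $4\pi<13$ and $24\pi<76$, the lemma follows. □

**Proof of Theorem 4.**

*Step 1: Random shifts.* For $y\in\mathbb Z_q^p$, replacing $P(x)$ by $P(x+y)$ replaces $\Gamma$ by $U_y\Gamma U_y^*$, where $U_y=\operatorname{diag}(\chi_k(y))$. This leaves the eigenvalues unchanged.

Shift each table with $|c|\ge2$ by an independent uniform element of $\mathbb Z_q^c$. By assumption, this preserves the law of the potentials. Then translate the whole model by an independent uniform $y$. All tables, including those of single vertices, now carry independent uniform shifts. Conditioning on the original tables, it suffices to treat

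$$P_z(x)\propto\exp\sum_c\psi_c(x_c+z_c),$$

where the $\psi_c$ are fixed and the $z_c\in\mathbb Z_q^c$ are independent and uniform.

The matrices $\Gamma(z)$ are positive definite, and have three properties.

(a) Changing $z_c$ changes every value $P_z(x)$ by a factor of at most $e^{2\theta_c}$. Since $d^*\Gamma(z)d=E_{P_z}|\sum_kd_k\chi_k|^2$, the hypothesis of Lemma 3 holds.

(b) Let $z+y$ denote $(z_c+y_c)_c$. Then $P_{z+y}(x)=P_z(x+y)$, and so $\Pi^\pm(z+y)=U_y\Pi^\pm(z)U_y^*$.

(c) The diagonal entries of $\Gamma(z)$ equal 1, so its eigenvalues are at most $M$. Hence $1=\Gamma_{kk}\le\frac12+M\Pi^+_{kk}$, which gives $\Pi^+_{kk}\ge1/(2M)$.

*Step 2: One diagonal entry.* Fix $k\in\mathcal K$ with support $S$, and let $I=\{c:c\cap S\ne\emptyset\}$. Then $\sum_{c\in I}\theta_c^2\le rb^2$. Let $Q^\pm$ be the average of $\Pi^\pm$ over $(z_c)_{c\in I}$, with the other shifts fixed. By Lemma 3,

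$$|\langle Q^-e_k,Q^+e_k\rangle|\le\eta:=\exp\Big(-\min\Big\{\frac K{13\theta},\frac{K^2}{76rb^2}\Big\}\Big).\tag{5}$$

If $y$ is supported on $S$, the map $z\mapsto z+y$ fixes the shifts outside $I$ and preserves the law of those in $I$. By (b),

$$Q^-_{k'k}=\chi_{k'}(y)\overline{\chi_k(y)}\,Q^-_{k'k}$$

for every such $y$. So $Q^-_{k'k}=0$ unless $k'$ agrees with $k$ on $S$. In that case, either $k'=k$ or $k'$ has a strictly larger support.

Let $W$ be the sum of $Q^-_{k'k'}$ over all $k'$ with $|\operatorname{supp}k'|>|S|$. Since $Q^-$ is positive semidefinite, $|Q^-_{k'k}|^2\le Q^-_{kk}Q^-_{k'k'}$. Also $\|Q^+e_k\|\le1$. We separate the term $k'=k$ in (5), and apply (c) and the Cauchy-Schwarz inequality:

$$\frac{Q^-_{kk}}{2M}\le\eta+\sqrt{Q^-_{kk}W}\le\eta+\frac{Q^-_{kk}}{4M}+MW.$$

Therefore

$$Q^-_{kk}\le4M\eta+4M^2W.\tag{6}$$

*Step 3: The trace.* Let $t_j$ be the sum of $\mathbb E\Pi^-_{kk}$ over all $k$ with $|\operatorname{supp}k|\ge j$, so that $t_{r+1}=0$. Take expectations in (6), and sum over the $k$ whose support has size $j$. This gives $t_j\le t_{j+1}+4M^2\eta+4M^3t_{j+1}$, and hence

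$$t_j+\eta\le5M^3(t_{j+1}+\eta).$$

It follows that $\mathbb E\operatorname{rank}\Pi^-=t_0\le(5M^3)^{r+1}\eta$. The event in the theorem is $\{\operatorname{rank}\Pi^-\ge1\}$, so Markov's inequality gives the first claim. The second follows because $M\le(qp)^r$. □

**Proof of Theorem 3.** Each non-constant Fourier coefficient of a table has modulus at most $\theta$, and there are at most $p^r$ tables. So $f$ is feasible, up to an additive constant. Put

$$g=\tilde f-f-E_P(\tilde f-f)=\sum_kd_k\chi_k.$$

Then $d_k=\tilde f_k-f_k$ for $k\ne0$, and $\|g\|_\infty\le\|d\|_1\le R:=4M\theta p^r$.

Let $\hat E$ denote the empirical mean, and let $\kappa^2=\sum_k|\hat E\chi_k-E_P\chi_k|^2$. Since $\mathbb E\kappa^2\le M/n$, we have $\kappa\le\sqrt{Mp/n}$ with probability at least $1-1/p$. For large $C$, this gives $R\kappa\le1$. The likelihood of $\tilde f$ is at least that of $f$, so

$$\log E_Pe^g\le\hat Eg=\hat Eg-E_Pg\le R\kappa.$$

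For $y\ge-R$ we have $e^y\ge1+y+y^2/(2+R)$. For negative $y$, this follows from $e^{-t}\ge(2-t)/(2+t)$. Hence

$$d^*\Gamma d=E_Pg^2\le(2+R)(e^{R\kappa}-1)\le4R^2\sqrt{Mp/n}.$$

Thus $\|d\|_2<\gamma/2$ as soon as $n>256R^4Mp/(\gamma^4\lambda_{\min}(\Gamma)^2)$. By Theorem 4, for large $C$ the assumed sample size meets this condition with probability at least $1-1/p$. Thresholding at $\gamma/2$ then keeps every $\gamma$-visible edge and no non-edge. □

**Proof of Corollary 1.** Theorems 1 and 2 hold along every subsequence, and so give the lower bounds.

In both models the maximum degree is at most $2\Delta$ w.h.p. For the Chung-Lu model this follows from a Chernoff bound. So $b^2\le\theta^2(2\Delta+1)$. By (A2) and a union bound, every edge is $p^{-3}$-visible with probability $1-O(1/p)$. Apply Theorem 3, conditionally on $G$, with $r=2$ and $\gamma=p^{-3}$. Since $\Delta\ge\log p$ for large $p$, the required $\log n$ is $O(\sqrt{\Delta\log p})$. □

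**Proof of Proposition 3.** All constants here depend only on $q$ and $\theta$. For each vertex $u$, let $f^u=\sum_{k:\,k_u\ne0}f_k\chi_k$. The conditional law of $X_u$ given the other variables is proportional to $e^{f^u}$, and $f^u$ sums to zero over the values of $x_u$.

Fit a real function $g^u$ of the same form, with coefficients bounded by $\theta p^2$, by minimizing the empirical conditional log-loss to within $1/n$. This is a convex problem, and it takes time polynomial in $n$ and $p$. Set

$$T=q^2\theta\big(\sqrt{\Delta\log p}+1\big)+1.$$

Put $u$ in $U$ if the coefficients of $g^u$ have $\ell_1$ norm at most $T$. For such $u$, report the edges found by thresholding these coefficients at $\gamma/2$.

The range of the loss, its Lipschitz constant and the number of parameters are all $p^{O(1)}$. Apply Hoeffding's inequality on a $1/n$-net. With probability at least $1-1/p$, every fit has excess population loss at most $p^{O(1)}n^{-1/3}$. This excess is the expected Kullback-Leibler divergence between the true and fitted conditional laws. Let $v(x)$ be the largest difference between their probabilities. By Pinsker's inequality, $E_Pv^2\le p^{O(1)}n^{-1/3}$.

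Suppose that at least one of $f^u$ and $g^u$ has coefficients of $\ell_1$ norm at most $T$. Its conditional probabilities are then all at least $\mu=e^{-2T}/q$. There are two cases.

- If $v(x)\le\mu/2$, the two sets of log-probabilities differ by at most $2v(x)/\mu$. Both functions sum to zero over $x_u$, so $|f^u(x)-g^u(x)|\le4v(x)/\mu$.
- If $v(x)>\mu/2$, the bound on the coefficients gives $|f^u(x)-g^u(x)|\le p^{O(1)}v(x)/\mu$.

It follows that $E_P(f^u-g^u)^2\le p^{O(1)}e^{4T}n^{-1/3}$. On the event of Theorem 4, and for large $C$, the coefficient vectors of $f^u$ and $g^u$ are therefore at $\ell_1$ distance less than $\gamma/2$.

This applies to every $u\in U$, so the reported edges are as claimed. It also applies to every $u$ of degree at most $\sqrt{\Delta\log p}$, since the coefficients of $f^u$ then have $\ell_1$ norm at most $T-1$. For such a vertex, the coefficients of $g^u$ have $\ell_1$ norm at most $T$, and so $u\in U$. □
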